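# Mean-Age Convergence Bounds for Federated Learning with Region-Wise Cached Gradients and Convex Local Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—In adaptive model pruning-based federated learning (AMP-FL), the server caches one gradient for every device and model region, and each entry has its own age of information (AoI). The existing bound grows with the sum of squared ages and has a noise floor that does not vanish with the learning rate. This work proves a sharper bound for $L$-smooth convex local losses with a strongly convex average. It covers every schedule that fills the cache in the first round and is independent of the mini-batches. The bound depends on an effective age $A$, which is at most the peak device-averaged age of a single region. With exact gradients and one local step, relative accuracy $\epsilon$ takes $O(\Lambda\log(\Lambda/\epsilon))$ rounds, where $\Lambda=\kappa A+N$, $\kappa$ is the condition number, and $N$ is the largest age. The corresponding known bound for whole-gradient caches contains the product $\kappa N$. With $K\ge2$ devices, at least two regions, $\kappa\ge4K$, and small $\epsilon$, the new rate is tight for constant-step AMP-FL under every table of refresh deadlines. Local convexity is necessary: without it, the admissible learning rate can shrink by a factor of order $\sqrt K$. The general bound also covers gradient noise, and accounts for local steps and pruned forward passes through an explicit bias term.**

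***Index Terms*—Age of information, convergence analysis, federated learning, model pruning**

## I. Introduction

Wireless federated learning (FL) must work with few scheduled devices per round, and many of those devices cannot train the whole model. The AMP-FL framework of Chen, Yi, Shin, and Nallanathan [1] lets each scheduled device train some model regions and fills in all missing gradients from a cache. Its analysis faces two difficulties. 1) *Unequal ages across devices*: a few entries may be far older than the rest. 2) *Unequal ages within a device*: the vector cached for one device is assembled from different rounds, so it need not be that device's gradient at any point. This work determines how these ages limit the learning rate and the convergence speed.

### A. Related Works

Theorem 1 and Corollary 1 of [1] bound the loss of AMP-FL by the squared ages, summed over regions and averaged over devices. They assume bounded gradients. Region-wise memory is also used by RAM-Fed [2], and the error caused by training reduced models is studied in [3]. Block-wise gradient memories appear with random sampling and unbiased corrections in [4], and with gradient tracking in [5].

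With one region, exact gradients, and one local step, AMP-FL is the incremental aggregated gradient method [6]. The best bound known to us for arbitrary delays at most $N$ is $O(\kappa N\log(1/\epsilon))$ [7], [8]. Stochastic versions are analyzed in [9]–[11]. In particular, MIFA [9] attains a minimax optimal leading noise term proportional to the mean age. Its transient terms and those of FedSUM [11] still depend on the largest age.

Average-delay guarantees are known for asynchronous stochastic gradient descent [8], [12], [13]. Those methods use each gradient once, and their guarantees under arbitrary delays need homogeneous data or contain a heterogeneity error.

### B. Motivations and Contributions

It is natural to ask whether a small mean age in each region is enough, even when every device holds a very old entry. We show that it is enough for convex local losses, and that it is not enough under smoothness alone.

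- For smooth convex local losses with a strongly convex average, Theorem 1 bounds the error in terms of an effective age $A$ that never exceeds the worst regional mean age. With exact gradients and one local step, it replaces $\kappa N$ by $\kappa A+N$, up to the argument of the logarithm. This case needs no gradient bound, and the rate has no factor depending on the number of regions.
- With noise, the leading term is linear in the ages and inversely proportional to the number of devices. The learning-rate-independent noise floor of [1] disappears.
- For every deadline table with $K,I\ge2$ and $\kappa\ge4K$, Proposition 1 shows that the learning rate and linear rate of the exact case are optimal for constant-step AMP-FL, up to absolute constants. Here $I$ is the number of regions.
- Proposition 2 shows that the result fails for non-convex local losses. Theorem 2 gives a bound for that case in terms of the root-mean-square age.

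The proof builds on several known ideas. Summing convexity inequalities over time lags is the idea behind Zames–Falb multipliers [14], [15]. Our weights are those of the shifted Grünwald formula [16], and fractional time regularity of convex evolution problems is studied in [17]. We also use Hardy-type inequalities [18], a small-gain view of sample-and-hold errors [19], and virtual iterates [20]. The new step is to pair a fractional descent inequality with a region-wise Hardy estimate (Lemmas 3 and 4).

### C. Organizations

Section II describes the algorithm and the age metrics. Section III gives the convergence analysis, Section IV studies its tightness, and Section V concludes. The longer proofs are in the Appendix. Constants are not optimized, and no experiments are reported.

## II. System Model and Learning Mechanism

There are $K$ devices with losses $F_k$, and the global loss is $F=\frac1K\sum_kF_k$. The model is split into $I$ disjoint regions, and $P_i$ is the coordinate projection onto region $i$.

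### A. Federated Learning with Adaptive Model Pruning

Each round $t\in\{0,\dots,T-1\}$ has three steps.

1) **Selection**: The server selects devices. It gives each selected device $k$ a set of regions, with projection $M_{k,t}$.

2) **Local Training**: The device starts from $v_{k,t,0}=M_{k,t}w_t$ if the other regions are removed, or from $v_{k,t,0}=w_t$ if they are only frozen. With mini-batch noise $\xi_{k,t,l}$, it computes
$$v_{k,t,l+1}=v_{k,t,l}-\eta M_{k,t}\big(\nabla F_k(v_{k,t,l})+\xi_{k,t,l}\big),\quad 0\le l<\lambda. \tag{1}$$

3) **Global Update**: The selected regions of $(v_{k,t,0}-v_{k,t,\lambda})/\eta$ overwrite the corresponding regions of the cache $G_{k,t}$. All other entries are kept, and
$$w_{t+1}=w_t-\frac\eta K\sum_kG_{k,t}. \tag{2}$$

We write $\gamma=\eta\lambda$. As in [9], round $0$ fills every entry. The schedule is independent of the mini-batches, and we condition on it. The scheduler of [1] has this independence, since it uses only ages, device capabilities, and channels.

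The *exact case* means $\lambda=1$, no noise, and $v_{k,t,0}=w_t$.

### B. Age Metrics

Let $a_{k,t}^{(i)}\le t$ be the last round in which entry $(k,i)$ was refreshed. Its AoI is $\tau_{k,t}^{(i)}=t-a_{k,t}^{(i)}$, and we put $n_{k,t}^{(i)}=\tau_{k,t}^{(i)}+1$. Define
$$A=\max_{t,i}\max_{h\ge1}\frac hK\big|\{k:n_{k,t}^{(i)}\ge h\}\big|,\quad A_p=\max_{t,i}\Big(\frac1K\sum_k(n_{k,t}^{(i)})^p\Big)^{1/p},\quad N=\max_{t,k,i}n_{k,t}^{(i)}. \tag{3}$$
The Markov and Jensen inequalities give $1\le A\le A_1\le A_2\le N$. Our upper bounds remain valid when these quantities are replaced by larger ones. In particular, the mean age $A_1$ may be used in place of $A$.

The refreshes of an entry divide $\{0,\dots,T-1\}$ into *holding intervals* $[a,a+\ell)$ with $\ell\le N$.

### C. Problem Formulation

For a participation of device $k$ in round $a$, put
$$\xi_{k,a}=\frac1\lambda\sum_{l<\lambda}\xi_{k,a,l},\qquad b_{k,a}=\frac1\lambda\sum_{l<\lambda}\big(\nabla F_k(v_{k,a,l})-\nabla F_k(w_a)\big).$$
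Then (2) reads
$$d_t:=\frac{w_t-w_{t+1}}\gamma=u_t+e_t+r_t,\qquad u_t=\nabla F(w_{t+1}),\qquad r_t=\xi_t+b_t. \tag{4}$$
With $a=a_{k,t}^{(i)}$ in each summand, the staleness error, noise, and bias are
$$e_t=\frac1K\sum_{k,i}P_i\big(\nabla F_k(w_a)-\nabla F_k(w_{t+1})\big),\quad \xi_t=\frac1K\sum_{k,i}P_i\xi_{k,a},\quad b_t=\frac1K\sum_{k,i}P_ib_{k,a}. \tag{5}$$
Let $B^2=\max_{t<T}\mathbb E\|b_t\|^2$, which is zero in the exact case. The task is to control $e_t$ when $\gamma$ is of order $1/(LA)$.

## III. Convergence Analysis

### A. Assumptions and Supporting Lemmas

**Assumption 1.** Every $\nabla F_k$ is $L$-Lipschitz.

**Assumption 2.** Every $F_k$ is convex, and $F$ is $\mu$-strongly convex with minimizer $w^*$. We write $\kappa=L/\mu$.

**Assumption 3.** Order the draws by $(t,k,l)$. Each $\xi_{k,t,l}$ has mean zero given all earlier draws, and $\mathbb E\|P_i\xi_{k,t,l}\|^2\le\sigma_i^2$.

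Put
$$\sigma^2=\sum_i\sigma_i^2,\qquad \bar\sigma^2=\frac{\sigma^2}{\lambda K},\qquad V_t=\frac1{\lambda K^2}\sum_{k,i}\sigma_i^2\big(2\tau_{k,t}^{(i)}+1\big)\le2A_1\bar\sigma^2 .$$
A bound on the total variance, as assumed in [1], implies Assumption 3 with a loss of at most a factor $I$ in $\sigma^2$. Under Assumptions 1 and 3, all iterates have finite second moments by induction.

Cached noise is used repeatedly, so we charge all its uses to the round in which it is drawn. Let $\zeta_a=\frac1K\sum\ell\,P_i\xi_{k,a}$, summed over the entries $(k,i)$ that start a holding interval $[a,a+\ell)$ in round $a$. Put $y_t=\sum_{s<t}(\zeta_s-\xi_s)$ and $z_t=w_t-\gamma y_t$. Then
$$z_{t+1}=z_t-\gamma(g_t+\zeta_t),\qquad g_t=u_t+e_t+b_t. \tag{6}$$
Given the draws before round $t$, $z_t$ is determined and $\zeta_t$ has mean zero.

**Lemma 1.** *Under Assumptions 1 and 3, $y_0=y_T=0$ and $\mathbb E\|\xi_t\|^2\le\bar\sigma^2$. For any nondecreasing weights $p_t\ge0$,*
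$$\sum_{t<T}p_t\mathbb E\|\zeta_t\|^2\le\sum_{t<T}p_tV_t,\qquad \sum_{t<T}p_t\mathbb E\|y_t\|^2\le A_2^2\bar\sigma^2\sum_{t<T}p_t. \tag{7}$$

*Proof.* See Appendix A. □

**Lemma 2.** *Under Assumptions 1 and 3, suppose that $\gamma L\le\frac12$, $\mathbb E\|v_{k,t,0}-w_t\|^2\le\delta^2$, and, if $\lambda>1$, $\mathbb E\|\nabla F_k(w_t)\|^2\le G^2$. Then*
$$B\le2L\sqrt{\min\{I,N\}}\,\big(\delta+\eta(\lambda-1)(G+\sigma)\big). \tag{8}$$

*Proof.* See Appendix B. □

The next two lemmas hold on every sample path. Suppose that Assumptions 1 and 2 hold and $\gamma L\le\frac12$. Extend the trajectory to all integers by
$$w_t=w_0\quad(t<0),\qquad w_{t+1}=w_t-\gamma\nabla F(w_t)\quad(t\ge T),$$
with all ages $\tau_{k,t}^{(i)}=0$ in the added rounds. Keep the definitions of $d_t,u_t,e_t$. Then $d=u+e+r$ on $\mathbb Z$, where $r_t=-\nabla F(w_0)$ for $t<0$ and $r_t=0$ for $t\ge T$.

Put $\beta=\gamma\mu/4$ and $\theta=1-\beta$. For sequences, let $\langle x,x'\rangle_\theta=\sum_{t\in\mathbb Z}\theta^{-t}\langle x_t,x'_t\rangle$ and $(Sx)_t=x_{t+1}$. Fix $\nu\in(0,\frac12]$. Define positive numbers $\pi_h$ and $c_h$ by $(1-z)^\nu=1-\sum_{h\ge1}\pi_hz^h$ and $c_h=\pi_h-\pi_{h+1}$, and set
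$$Q(x)=\frac{\beta^\nu}2\|x\|_\theta^2+\frac12\sum_{h\ge1}\pi_h\|S^hx-x\|_\theta^2, \tag{9}$$
$$\mathcal E=\frac1K\sum_k\sum_{t\in\mathbb Z}\theta^{-t}\sum_{h\ge1}c_h\|\nabla F_k(w_{t+h})-\nabla F_k(w_t)\|^2. \tag{10}$$

**Lemma 3.** *Under Assumptions 1 and 2 with $\gamma L\le\frac12$, the total error $f=e+r$ satisfies*
$$\mathcal E\le\gamma L\min\big\{2Q(f),\,4\sqrt{Q(u)Q(f)}\big\}<\infty. \tag{11}$$

*Proof.* See Appendix C. □

**Lemma 4.** *If in addition $\gamma\mu N\le1$, then*
$$Q(e)\le1500\,A\,\nu^{-4}\,\mathcal E. \tag{12}$$

*Proof.* See Appendix D. □

### B. Convergence Bound

Lemma 3 bounds the variation of the local gradients by the error, and Lemma 4 bounds the staleness error by that variation. Combining them gives the main result. Let
$$W=\sum_{t=0}^{T-1}\theta^{-t},\qquad \bar w_T=\frac1W\sum_{t=0}^{T-1}\theta^{-t}w_{t+1},\qquad V=\frac1W\sum_{t=0}^{T-1}\theta^{-t}V_t.$$

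**Theorem 1.** *Under Assumptions 1–3, fix $\nu\in(0,\frac12]$ and suppose that*
$$\rho:=12000\,\gamma LA\,\nu^{-4}\le1,\qquad \gamma\mu N\le1. \tag{13}$$
*Put $\chi=4\rho\beta^{-\nu}$. Then, for an absolute constant $C$,*
$$\begin{aligned}\mu\,\mathbb E\|w_T-w^*\|^2+\mathbb E[F(\bar w_T)-F(w^*)]\le C\Big[&\frac{\kappa^2(1+\chi)}\gamma\Big(1-\frac{\gamma\mu}4\Big)^T\|w_0-w^*\|^2+\gamma V\\&+\Big(\gamma^2LA_2^2+\frac{\min\{\chi,\kappa\chi^2\}}\mu\Big)\bar\sigma^2+\frac{(1+\chi)B^2}\mu\Big].\end{aligned} \tag{14}$$

*Proof.* See Appendix E. □

The loss of the last iterate is covered as well, since $F(w_T)-F(w^*)\le\frac L2\|w_T-w^*\|^2$.

**Remark 1.** In the notation of [1], the bound of its Corollary 1 is asymptotically at least $\big(\frac34\sigma^2+4(1-\frac1\lambda)IG^2\big)/\mu$, however small $\eta$ is. For fixed $\nu$, all noise terms in (14) vanish as $\gamma\to0$. So does the bias term under Lemma 2 with $\delta=0$. The result of [1] permits any $\gamma\le1/(2L)$ because it assumes bounded gradients. Proposition 1 shows that the iterates need not converge in that range.

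**Corollary 1.** *Let Assumptions 1–3 hold, and put $\Lambda=\kappa A+N$.*

*(a) In the exact case, $\gamma=\min\{1/(192000LA),\,1/(\mu N)\}$ gives*
$$\|w_T-w^*\|^2\le C\Lambda^{7/2}e^{-cT/\Lambda}\|w_0-w^*\|^2 \tag{15}$$
*with absolute constants $C,c>0$. Hence $O(\Lambda\log(\Lambda/\epsilon))$ rounds reduce the squared distance by a factor $\epsilon$. If the ages are bounded, every $\gamma\le1/(192000LA)$ gives linear convergence.*

*(b) In general, let $T\ge\max\{8,\ 288000\,\kappa A\ln^5T,\ 24N\ln T\}$ and $\gamma=24\ln T/(\mu T)$. Then the left side of (14) is*
$$O\Big(\frac{A_1\sigma^2\ln T}{\mu\lambda KT}+\frac{(\kappa^3A^2+\kappa A_2^2)\sigma^2\ln^{10}T}{\mu\lambda KT^2}+\frac{B^2}\mu+\frac{\mu\|w_0-w^*\|^2}{T^3}\Big). \tag{16}$$

*Proof.* For (a), take $\nu=\frac12$. Then $1/(\gamma\mu)=O(\Lambda)$, $\chi=O(\sqrt\Lambda)$, and $\kappa\le\Lambda$. For the last claim, replace $\mu$ by the valid strong convexity constant $\min\{\mu,1/(\gamma N)\}$.

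For (b), take $\nu=1/\ln T$. Then (13) holds with $\rho=288000\,\kappa A\ln^5T/T$. Since $\beta\ge1/T$, we have $\beta^{-\nu}\le3$ and $\chi\le12\rho$. Substitute these bounds, $\theta^T\le T^{-6}$, $\kappa\le T$, and $V\le2A_1\bar\sigma^2$ into (14). □

Up to $\ln T$, the first term of (16) has the form obtained in [9] for a single region. We do not claim to improve that term, or that the second term is optimal.

**Remark 2.** Let $K=I$. In the *diagonal schedule*, device $k$ refreshes region $k$ in rounds $0,K,2K,\dots$ and all its other regions in every round. Each device then holds an entry that becomes very old, and the squared-age objective of [1] is of order $K^2$ on average. Nevertheless $A=1$, so $\Lambda=\kappa+K$, whereas $\kappa N=\kappa K$. In the exact case, a scheduler can therefore tolerate old entries if they are spread over the regions and $N=O(\kappa A)$.

**Remark 3.** A bias term is necessary when regions are removed from the forward pass. Take $K=\lambda=1$, no noise, and $F(x,y)=x^2+xy+y^2-3x-3y$. After round $0$, train the two coordinates alternately. The uploads are $2x-3$ and $2y-3$, so for all small $\gamma$ the iterates tend to $(\frac32,\frac32)$, where the loss gap is $\frac34$. The bound of [1] would give a limit of order $\gamma$. We therefore read it as a statement about $\delta=0$.

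## IV. Tightness and the Role of Convexity

### A. Optimality for Every Deadline Table

A *deadline table* assigns a positive integer $N_k^{(i)}$ to each entry. A schedule is *admissible* if $n_{k,t}^{(i)}\le N_k^{(i)}$ at all times. Define $\bar A$ and $\bar N$ by (3), with $N_k^{(i)}$ in place of $n_{k,t}^{(i)}$. Corollary 1(a) applies to every admissible schedule with these values.

**Proposition 1.** *Let $K,I\ge2$ and $\kappa\ge4K$. For every deadline table there are an admissible schedule, a starting point, and $L$-smooth, $\mu$-strongly convex quadratic local losses on two-dimensional regions with the following property. In the exact case, the iterates converge to $w^*$ only if $\gamma<4/(L\bar A)$, and then*
$$\|w_T-w^*\|^2\ge\tfrac13\Big(1-\frac4{\kappa\bar A}\Big)^{2T}\|w_0-w^*\|^2>0.$$

*Proof.* See Appendix F. □

Here $\bar N\le K\bar A\le\kappa\bar A$. Thus, for every table, the largest safe learning rate is $\Theta(1/(L\bar A))$. For $\epsilon\le1/(\kappa\bar A)$, the best convergent constant learning rate needs $\Theta(\kappa\bar A\log(1/\epsilon))$ rounds in the worst case.

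### B. Non-Convex Local Losses

**Proposition 2.** *For the diagonal schedule with $K\ge2$, there are $L$-smooth quadratic local losses with strongly convex $F$, and a starting point, for which the exact case diverges whenever $\gamma>16/(L\sqrt K)$.*

*Proof.* See Appendix G. □

This schedule has $A=1$ and $A_1<2$. Hence no argument that uses only local smoothness and strong convexity of $F$ can prove Theorem 1. The schedule also has $A_2\le\sqrt{K+1}$, so the next result shows that $\sqrt K$ is the exact order of the loss on it.

**Theorem 2.** *Under Assumptions 1 and 3, let $F$ be bounded below and $\gamma LA_2\le\frac17$. Then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le\frac{4(F(w_0)-\inf F)}{\gamma T}+\frac{4\gamma L}T\sum_{t<T}V_t+98\gamma^2L^2A_2^2\bar\sigma^2+6B^2. \tag{17}$$

*Proof.* See Appendix H. □

## V. Conclusion

For smooth convex local losses with a strongly convex average, the learning rate of AMP-FL is governed by an effective age that is at most the worst regional mean age. In the exact case the largest age enters the round complexity only additively, and the bound is tight for every deadline table when $K,I\ge2$ and $\kappa\ge4K$. Without local convexity, a small mean age does not ensure stability. The optimal size of the second-order noise term and of the local-drift bias remains open.

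## Appendix

### A. Proof of Lemma 1

By Assumption 3 and the orthogonality of regions, the vectors $P_i\xi_{k,a}$ are pairwise orthogonal in mean square. Also $\mathbb E\|P_i\xi_{k,a}\|^2\le\sigma_i^2/\lambda$. This gives $\mathbb E\|\xi_t\|^2\le\bar\sigma^2$.

A holding interval $[a,a+\ell)$ contributes $(\ell-j)P_i\xi_{k,a}/K$ to $y_{a+j}$ for $1\le j<\ell$, and nothing to any other $y_t$. Hence $y_0=y_T=0$. Since $p_t$ is nondecreasing,
$$p_a\ell^2\le\sum_{j=0}^{\ell-1}p_{a+j}(2j+1),\qquad \sum_{j=1}^{\ell-1}p_{a+j}(\ell-j)^2\le\sum_{j=1}^{\ell-1}p_{a+j}j^2,$$
where the second inequality is by rearrangement. The AoI in round $a+j$ is $j$. Multiplying by $\sigma_i^2/(\lambda K^2)$ and summing over all intervals and entries gives (7).

### B. Proof of Lemma 2

Let $H=\max_{l<\lambda}(\mathbb E\|v_{k,a,l}-w_a\|^2)^{1/2}$. By (1) and Minkowski's inequality,
$$H\le\delta+\eta(\lambda-1)(G+LH+\sigma).$$
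Since $\gamma L\le\frac12$, we get $H\le2(\delta+\eta(\lambda-1)(G+\sigma))$. Moreover $\mathbb E\|b_{k,a}\|^2\le L^2H^2$.

Jensen's inequality gives $\|b_t\|^2\le\frac1K\sum_{k,i}\|P_ib_{k,a_{k,t}^{(i)}}\|^2$. For each $k$, group the regions by the value of $a_{k,t}^{(i)}$. There are at most $\min\{I,N\}$ groups, and the group with value $a$ contributes at most $\|b_{k,a}\|^2$. This proves (8).

### C. Proof of Lemma 3

We use the following standard fact [21, Theorem 2.1.5]. A convex function $\Phi$ with $L$-Lipschitz gradient satisfies
$$\|\nabla\Phi(v)-\nabla\Phi(w)\|^2\le2L\,D_\Phi(v,w),\qquad D_\Phi(v,w):=\Phi(v)-\Phi(w)-\langle\nabla\Phi(w),v-w\rangle. \tag{18}$$

*1) Summability.* We have $\langle\nabla F(w),w-w^*\rangle\ge\max\{\mu\|w-w^*\|^2,\|\nabla F(w)\|^2/L\}$. Use the two bounds with weights $\frac14$ and $\frac34$. For $t\ge T$ this yields
$$\|w_{t+1}-w^*\|^2+\frac\gamma L\|\nabla F(w_t)\|^2\le(1-2\beta)\|w_t-w^*\|^2. \tag{19}$$
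Since $1-2\beta<\theta$, the sequences $w-w^*,d,u,e,r$ have finite $\theta$-norm. All sums below therefore converge absolutely.

*2) Coefficients.* The binomial series gives $\pi_h=\frac\nu h\prod_{j=1}^{h-1}(1-\frac\nu j)$, $\sum_h\pi_h=1$, and $c_h=\frac{1+\nu}{h+1}\pi_h$. The product is at most $h^{-\nu}$, since $1-x\le\exp(-x)$. It is at least $\frac12h^{-\nu}$, since $1-\nu\ge\frac12$ and $1-\nu/j\ge(1-1/j)^\nu$ for $j\ge2$. Hence
$$\pi_h\le\nu h^{-1-\nu},\qquad c_h\ge\frac{\pi_h}{h+1}\ge\frac\nu4h^{-2-\nu}. \tag{20}$$

*3) The form $Q$.* Let $\Gamma=1-\sum_h\pi_hS^h$. Since $\|S^hx\|_\theta^2=\theta^h\|x\|_\theta^2$,
$$2\langle x,x-S^hx\rangle_\theta=\|x-S^hx\|_\theta^2+(1-\theta^h)\|x\|_\theta^2.$$
Also $\sum_h\pi_h(1-\theta^h)=\beta^\nu$. Thus $Q(x)=\langle x,\Gamma x\rangle_\theta$, and
$$\tfrac12\beta^\nu\|x\|_\theta^2\le Q(x)\le2\|x\|_\theta^2. \tag{21}$$

Under the Fourier transform of $(\theta^{-t/2}x_t)_t$, the operator $\Gamma$ is multiplication by $m(\omega)=(1-\sqrt\theta\,\mathrm e^{\mathrm i\omega})^\nu$. The base has positive real part, so $|\arg m|\le\nu\pi/2\le\pi/4$ and $|m|\le\sqrt2\operatorname{Re}m$. Parseval's identity and the Cauchy–Schwarz inequality give
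$$|\langle u,\Gamma f\rangle_\theta|\le\sqrt{2Q(u)Q(f)}. \tag{22}$$

*4) Fractional descent.* Because $\sum_hc_h=\pi_1$,
$$\mathcal L:=S^{-1}(1-S)\Gamma=(S^{-1}-1)+\sum_hc_h(S^h-1).$$
Put $\phi_t=F(w_t)-F(w^*)$. Since $(1-S)w=\gamma d$, we have $(\mathcal Lw)_{t+1}=\gamma(\Gamma d)_t$. Therefore
$$D_F(w_t,w_{t+1})+\sum_hc_hD_F(w_{t+1+h},w_{t+1})=(\mathcal L\phi)_{t+1}-\gamma\langle u_t,(\Gamma d)_t\rangle. \tag{23}$$

Multiply (23) by $\theta^{-t}$ and sum over $\mathbb Z$. Applying (18) to each $F_k$ shows that the left side is at least $\theta\mathcal E/(2L)$. On the right, each shift $S$ multiplies the weighted sum of $\phi$ by $\theta$. Using $\phi_{t+1}\le\|u_t\|^2/(2\mu)$, (21), and $\theta\ge\frac34$, we get
$$\sum_t\theta^{-t}(\mathcal L\phi)_{t+1}=\frac{\beta^{1+\nu}}\theta\sum_t\theta^{-t}\phi_{t+1}\le\frac\beta{\theta\mu}Q(u)\le\frac\gamma3Q(u).$$
With $d=u+f$ and (22), it follows that
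$$\frac{\theta\mathcal E}{2\gamma L}\le\sqrt{2Q(u)Q(f)}-\frac23Q(u).$$
The right side is at most $\sqrt{2Q(u)Q(f)}$. Maximizing over $Q(u)$ shows that it is also at most $\frac34Q(f)$. Since $\theta\ge\frac34$, (11) follows.

### D. Proof of Lemma 4

*1) Estimates on one interval.* For vectors $x_0,\dots,x_\ell$ and $p\in(0,1]$, let
$$E_p(j)=\sum_{0\le s<t\le j}\frac{\|x_t-x_s\|^2}{(t-s)^{2+p}}.$$
Let $\bar x_j$ be the mean of $x_0,\dots,x_j$. Telescoping these means gives
$$\bar x_j-x_0=\sum_{0\le s<t\le j}\frac{x_t-x_s}{t(t+1)}.$$
Since $\sum_{s<t}(t-s)^{2+p}\le t^{1+p}(t+1)^2/3$, the Cauchy–Schwarz inequality yields
$$\|\bar x_j-x_0\|^2\le E_p(j)\sum_{t=1}^j\frac{t^{p-1}}3\le\frac{j^p}{3p}E_p(j).$$
Reversing the sequence gives the same bound for $\|x_j-\bar x_j\|^2$. Hence
$$\|x_j-x_0\|^2\le\frac4{3p}j^pE_p(j). \tag{24}$$

Comparison with an integral gives, for $n\ge1$,
$$\sum_{j\ge n}j^{-1-\nu/2}\le\frac5{2\nu}n^{-\nu/2}. \tag{25}$$
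Apply (24) with $p=\nu/2$, exchange the sums, and use (25) with $n=t\ge t-s$. This gives the Hardy-type inequality
$$\sum_{j=1}^\ell\frac{\|x_j-x_0\|^2}{j^{1+\nu}}\le\frac8{3\nu}\cdot\frac5{2\nu}E_\nu(\ell)\le\frac7{\nu^2}E_\nu(\ell). \tag{26}$$
Next put $J=(\ell+1)/2$. By (24) with $p=\nu$, and since $\sum_{1\le m<J}m^{-3/4}\le4J^{1/4}$,
$$\sum_{J<j\le\ell}\frac{\|x_j-x_0\|^2}{j^{1+\nu}}\Big(\frac j{\ell+1-j}\Big)^{3/4}\le\frac{16}{3\nu}E_\nu(\ell)\le\frac3{\nu^2}E_\nu(\ell). \tag{27}$$

*2) Averaging over devices.* Fix a region $i$ and drop its index. Write $x_{k,t}=P_i\nabla F_k(w_t)$ and $e_{k,t}=x_{k,a_{k,t}}-x_{k,t+1}$, so that $P_ie_t=\frac1K\sum_ke_{k,t}$. Let $\mathcal E_i$ be (10) with $x_{k,t}$ in place of $\nabla F_k(w_t)$. Then $\sum_i\mathcal E_i=\mathcal E$ and $\sum_iQ(P_ie)=Q(e)$.

For $h\ge1$, put $\psi_h(s)=\min\{(s/h)^{1+\nu/2},(s/h)^{3/4}\}$. At most a fraction $A/s$ of the devices have $n_{k,t}\ge s$. Therefore
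$$\frac1K\sum_k\psi_h(n_{k,t})\le A\int_0^\infty\frac{\psi_h'(s)}s\,ds=\frac Ah\Big(\frac2\nu+4\Big)\le\frac{4A}{\nu h}.$$
By the Cauchy–Schwarz inequality, any vectors $o_k$ satisfy
$$\Big\|\frac1K\sum_ko_k\Big\|^2\le\frac{4A}{\nu hK}\sum_k\frac{\|o_k\|^2}{\psi_h(n_{k,t})}. \tag{28}$$
Taking $h=N$ and using $\beta\le1/N$ gives
$$\frac{\beta^\nu}2\|P_ie_t\|^2\le\frac{2A}{\nu K}\sum_k\frac{\|e_{k,t}\|^2}{n_{k,t}^{1+\nu}}. \tag{29}$$

*3) Increments.* Let $t+m_{k,t}$ be the first refresh of entry $(k,i)$ after round $t$.

If there is no refresh in $(t,t+h]$, then $e_{k,t+h}-e_{k,t}=x_{k,t+1}-x_{k,t+h+1}$. Such devices have $n_{k,t+h}\ge h+1$, so their fraction is at most $A/(h+1)$. All other devices satisfy both $h\ge n_{k,t+h}$ and $h\ge m_{k,t}$. Splitting the increment into three sums and applying (28) to two of them gives
$$\begin{aligned}\|P_i(e_{t+h}-e_t)\|^2\le{}&\frac{3A}{(h+1)K}\sum_k\|x_{k,t+h+1}-x_{k,t+1}\|^2\\&+\frac{12A}{\nu hK}\sum_k\Big[\mathbf 1_{h\ge n_{k,t+h}}\frac{\|e_{k,t+h}\|^2}{\psi_h(n_{k,t+h})}+\mathbf 1_{h\ge m_{k,t}}\frac{\|e_{k,t}\|^2}{\psi_h(n_{k,t})}\Big].\end{aligned} \tag{30}$$

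By (25) and $\sum_{h\ge m}h^{-5/4}\le5m^{-1/4}$,
$$\sum_{h\ge n}\frac{h^{-2-\nu}}{\psi_h(n)}\le\frac5{2\nu}n^{-1-\nu},\qquad \sum_{m\le h<n}\frac{h^{-2-\nu}}{\psi_h(n)}\le5n^{-1-\nu}\Big(\frac nm\Big)^{3/4}\mathbf 1_{m<n},$$
where the second bound uses $\nu+\frac14\le\frac34$.

Multiply (30) by $\frac12\pi_h\theta^{-t}$ and sum over $h$ and $t$, using (20). Shift the time index in the first two terms, using $\theta^{-t}\le\theta^{-t-1}$ and $\theta^{-t}\le\theta^{-t-h}$. Adding the weighted sum of (29) gives
$$Q(P_ie)\le\frac{3A}2\mathcal E_i+\frac A{\nu K}\sum_{k,t}\theta^{-t}\frac{\|e_{k,t}\|^2}{n_{k,t}^{1+\nu}}\Big[32+15\Big(\frac{n_{k,t}}{m_{k,t}}\Big)^{3/4}\mathbf 1_{m_{k,t}<n_{k,t}}\Big]. \tag{31}$$

*4) Summing over intervals.* In a holding interval $[a,a+\ell)$, round $t=a+j-1$ has $n_{k,t}=j$, $m_{k,t}=\ell+1-j$, and $e_{k,t}=x_{k,a}-x_{k,a+j}$. Since $\beta N\le\frac14$, we also have $\theta^{-t}\le\frac43\theta^{-a}$. By (26), (27), and (20), the interval's contribution to the sum in (31) is at most
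$$\frac43\cdot\frac{32\cdot7+15\cdot3}{\nu^2}\cdot\frac4\nu\sum_{a\le s<s'\le a+\ell}\theta^{-s}c_{s'-s}\|x_{k,s'}-x_{k,s}\|^2.$$
For each $k$, a pair $s<s'$ occurs for at most one interval. Hence $Q(P_ie)\le(\frac32+1435\nu^{-4})A\,\mathcal E_i$. Summing over $i$ proves (12).

### E. Proof of Theorem 1

*1) The staleness error.* Lemmas 3 and 4 give
$$Q(e)\le\rho\min\big\{\tfrac14Q(f),\ \tfrac12\sqrt{Q(u)Q(f)}\big\}.$$
Since $\sqrt Q$ is a norm and $\rho\le1$, we have $\sqrt{Q(f)}\le\frac12\sqrt{Q(f)}+\sqrt{Q(r)}$. Thus $Q(f)\le4Q(r)\le8\|r\|_\theta^2$, and (21) yields
$$\|e\|_\theta^2\le\chi\|r\|_\theta\min\{\|r\|_\theta,\|u\|_\theta\}. \tag{32}$$

*2) One round.* Let $Z_t=\mathbb E\|z_t-w^*\|^2$. By (6), $z_t-\gamma\zeta_t=z_{t+1}+\gamma g_t$, so
$$Z_t+\gamma^2\mathbb E\|\zeta_t\|^2\ge Z_{t+1}+2\gamma\,\mathbb E\langle g_t,z_{t+1}-w^*\rangle.$$
Strong convexity, Young's inequality, and $\|u_t\|^2\le2L\phi_{t+1}$ give
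$$\begin{aligned}\langle u_t,z_{t+1}-w^*\rangle&\ge\phi_{t+1}+\frac\mu2\|w_{t+1}-w^*\|^2-\frac{\|u_t\|^2}{8L}-2L\gamma^2\|y_{t+1}\|^2\\&\ge\frac34\phi_{t+1}+\frac\mu4\|z_{t+1}-w^*\|^2-\frac52L\gamma^2\|y_{t+1}\|^2.\end{aligned}$$
Also
$$\langle e_t+b_t,z_{t+1}-w^*\rangle\ge-\frac\mu{16}\|z_{t+1}-w^*\|^2-\frac8\mu\big(\|e_t\|^2+\|b_t\|^2\big).$$
Since $1+\frac38\gamma\mu\ge\theta^{-1}$, we obtain
$$\theta^{-1}Z_{t+1}+\gamma\,\mathbb E\phi_{t+1}\le Z_t+\gamma^2\mathbb E\|\zeta_t\|^2+5L\gamma^3\mathbb E\|y_{t+1}\|^2+\frac{16\gamma}\mu\big(\mathbb E\|e_t\|^2+B^2\big).$$

*3) Summation.* Put $X=\theta^{-T}Z_T/\gamma+\sum_{t=0}^{T-1}\theta^{-t}\mathbb E\phi_{t+1}$. Multiply the last inequality by $\theta^{-t}/\gamma$, sum, and use Lemma 1, including $y_T=0$:
$$X\le\frac{Z_0}\gamma+W\Big(\gamma V+5L\gamma^2A_2^2\bar\sigma^2+\frac{16B^2}\mu\Big)+\frac{16}\mu\mathbb E\|e\|_\theta^2. \tag{33}$$

Negative times contribute at most $\|\nabla F(w_0)\|^2/\beta\le4\kappa LZ_0/\gamma$ to each of $\|r\|_\theta^2$ and $\|u\|_\theta^2$. Telescoping (19) shows that times $t\ge T$ contribute at most $L\theta^{-T}\|w_T-w^*\|^2/\gamma$ to $\|u\|_\theta^2$. Since $z_T=w_T$,
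$$\mathbb E\|r\|_\theta^2\le R:=\frac{4\kappa LZ_0}\gamma+2W(\bar\sigma^2+B^2),\qquad \mathbb E\|u\|_\theta^2\le U:=\frac{4\kappa LZ_0}\gamma+2LX.$$

By (32), $\mathbb E\|e\|_\theta^2\le\chi\min\{R,\sqrt{RU}\}$. Moreover, $16\chi\sqrt{RU}/\mu\le U/(4L)+256\kappa\chi^2R/\mu$. Hence
$$\frac{16}\mu\mathbb E\|e\|_\theta^2\le\frac X2+\frac{\kappa Z_0}\gamma+256\min\{\chi,\kappa\chi^2\}\frac R\mu.$$
Insert this in (33), move $X/2$ to the left, and divide by $W$. We have $\theta^{1-T}\le W\le\theta^{-T}/\beta$. By convexity, $X/W\ge\frac\mu4Z_T+\mathbb E[F(\bar w_T)-F(w^*)]$. This proves (14).

### F. Proof of Proposition 1

Choose a region $i$ and an integer $h$ attaining $\bar A=qh$, where $q\ge1/K$ is the fraction of devices with $N_k^{(i)}\ge h$. Call these devices slow. They refresh region $i$ in rounds $0,h,2h,\dots$, and all other entries are refreshed in every round. This schedule is admissible.

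Let $x$ be a coordinate in region $i$, and let $y,z$ be the coordinates of another region. Use diagonal quadratics minimized at $0$. The curvature is $L$ in $y$ for all devices, $L$ in $x$ for slow devices, and $\mu$ otherwise. Start from $x=y=z=1$, with all other coordinates zero.

Convergence of $y$ requires $\gamma L<2$, and hence $\gamma\mu<1$. If $q=1$, one period multiplies $x$ by $1-\gamma Lh$, so convergence requires $\gamma L\bar A<2$.

Now let $q<1$. Put $\alpha=\gamma(1-q)\mu$ and $\omega=q\kappa/(1-q)\ge2$. In a period starting at round $a$,
$$x_{t+1}=(1-\alpha)x_t-\alpha\omega x_a.$$
The period therefore multiplies $x$ by
$$1-(1+\omega)\big(1-(1-\alpha)^h\big)\le1-\frac{(1+\omega)\alpha h}{1+\alpha h}.$$
This is at most $-1$ if $(\omega-1)\alpha h\ge2$. Since $(\omega-1)\alpha h\ge\omega\alpha h/2=\gamma L\bar A/2$, convergence requires $\gamma L\bar A<4$. Finally, $z_T=(1-\gamma\mu)^T$ gives the stated lower bound.

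### G. Proof of Proposition 2

Take scalar regions, $\mu=L/(8\sqrt K)$, and $v=(1,\dots,1)^\top/\sqrt K$. Let $o_k$ be the $k$-th unit vector minus $v/\sqrt K$. Then $o_k\perp v$, $\|o_k\|\le1$, and $\sum_ko_k=0$. Put
$$F_k(w)=\tfrac12w^\top H_kw,\qquad H_k=\mu\,\mathrm{Id}+\tfrac L2\big(o_kv^\top+vo_k^\top\big).$$
Then $\|H_k\|\le L$ and $F(w)=\frac\mu2\|w\|^2$. Direct calculation gives
$$\frac1K\sum_kP_kH_kv=\omega v,\qquad \omega=\frac\mu K+\frac{L(1-1/K)}{2\sqrt K}\ge2\mu.$$

Starting from $w_0=v$, the iterates thus have the form $w_t=x_tv$. In a period starting at round $a$,
$$x_{t+1}-x_a=\big(1+\gamma(\omega-\mu)\big)(x_t-x_a)-\gamma\mu x_a.$$
The period multiplies $x$ by $1-\gamma\mu\sum_{j=0}^{K-1}(1+\gamma(\omega-\mu))^j\le1-\gamma\mu K$. This is below $-1$ when $\gamma>16/(L\sqrt K)$.

### H. Proof of Theorem 2

Write $[x]^2=\sum_{t=0}^{T-1}\mathbb E\|x_t\|^2$ and $\alpha=\gamma LA_2$, and use the notation of Appendix D. The Cauchy–Schwarz inequality gives
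$$\|P_ie_t\|^2\le\frac{A_2^2}K\sum_k\frac{\|e_{k,t}\|^2}{n_{k,t}^2}.$$
Hardy's inequality [18] states that $\sum_j(\frac1j\sum_{s=1}^jo_s)^2\le4\sum_so_s^2$ for nonnegative numbers $o_s$. Apply it on each holding interval to the increments $\|x_{k,s+1}-x_{k,s}\|$. Summing over regions and using Assumption 1 gives $[e]\le2\alpha[d]$.

We have $w_{t+1}-z_t=\gamma(y_t-d_t)$ and $d=g+\xi$. Lemma 1 therefore gives
$$[g-\nabla F(z)]\le3\alpha[d]+\gamma L[y]+B\sqrt T\le3\alpha[g]+(4\alpha\bar\sigma+B)\sqrt T.$$
Smoothness along (6), together with $\|g_t+\zeta_t\|^2\le2\|g_t\|^2+2\|\zeta_t\|^2$, yields
$$[\nabla F(z)]^2+(1-2\gamma L)[g]^2\le\frac{2(F(w_0)-\inf F)}\gamma+2\gamma L\sum_{t<T}V_t+[g-\nabla F(z)]^2.$$
The last term is at most $27\alpha^2[g]^2+48\alpha^2\bar\sigma^2T+3B^2T$. Since $2\gamma L+27\alpha^2\le\frac{41}{49}$, the terms in $[g]^2$ can be dropped. Finally, $[\nabla F(w)]^2\le2[\nabla F(z)]^2+2\alpha^2\bar\sigma^2T$, which proves (17).
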